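# Likelihood ratio and smooth tests after subset search: sharp growth conditions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Claeskens and Hjort (2004) test a density by likelihood ratios built from log-linear expansions with data-selected terms. Their theory rests on the equivalence of such a statistic with Neyman's score statistic. We determine how large a search this equivalence survives, under a simple null hypothesis and contiguous alternatives. Let at most $s\ge2$ out of $m\to\infty$ terms be selected from a sample of size $n$. For the cosine system, the difference between the two statistics tends to zero in probability for every selection rule if and only if $s^2+s(\log m)^{3/2}=o(n^{1/2})$. The original restriction to $o(n^{1/4})$ terms is therefore necessary, but these terms may be picked from $\exp(n^{1/6})$ candidates.

For the worst uniformly bounded systems a third term $s^{3/2}\log m$ enters, and our condition is sharp up to a factor $(\log\log m)^2$. For Legendre polynomials, with arbitrary selection among all subsets, the original growth condition is again necessary.

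KEY WORDS: *additive triples, goodness of fit, likelihood ratio, log-linear expansions, smooth tests, subset selection*

## 1. Background, motivation and summary

Suppose an independent sample $X_1,\ldots,X_n$ is to be checked against a density $f_0$. Take functions $\psi_1,\ldots,\psi_m$ that have mean zero and are orthonormal under $f_0$, with sample means $\bar\psi_j$. Each $S\subset\{1,\ldots,m\}$ defines a log-linear family around $f_0$, with likelihood ratio and score statistics

$$Z_S=2n\sup_a\Big\{\sum_{j\in S}a_j\bar\psi_j-\log\int f_0\exp\Big(\sum_{j\in S}a_j\psi_j\Big)\,\mathrm dx\Big\},\qquad T_S=\sum_{j\in S}n\bar\psi_j^2 .$$

The second is the smooth test statistic of Neyman (1937), which Ledwina (1994) combined with a choice among nested sets.

Claeskens and Hjort (2004) study the first. A distinctive feature of their paper is that $S$ may be chosen among all subsets, by the AIC, the BIC, the size of the estimated coefficients, or other rules. Their Lemma 2 gives $Z_S-T_S\to_p0$ for all subsets, provided

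$$M_m m^2/n^{1/2}\to0,\qquad M_m=\max_{j\le m}\|\psi_j\|_\infty. \tag{1.1}$$

To cover every data-driven choice, the conclusion must hold uniformly in $S$, and under (1.1) it does. We ask how far (1.1) can be weakened. It is useful to separate the horizon $m$ from the number $s$ of terms retained, and to study

$$D_n=D_n(s,m)=\max\{|Z_S-T_S|:\ S\subset\{1,\ldots,m\},\ |S|\le s\}.$$

The maximising set is itself a selection rule. Hence the statistics are equivalent for all rules exactly when $D_n\to_p0$.

For bounded systems, a union bound and a supremum norm estimate of the Taylor remainder give the sufficient condition $s^2\{\log(em/s)\}^{3/2}=o(n^{1/2})$. Our main result is that for cosines, with $s\ge2$ and $m\to\infty$, the exact condition is

$$s^2+s(\log m)^{3/2}=o(n^{1/2}). \tag{1.2}$$

At $\log m=n^{1/6}$, for example, the usual argument permits $o(n^{1/8})$ terms, while (1.2) permits $o(n^{1/4})$. The reason is that $Z_S-T_S$ is driven by relations $i+j=k$ among the selected frequencies. Finding very large coefficients takes many free choices of frequency, and a set with many relations leaves few.

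For one model fixed in advance, likelihood theory with growing dimension is developed by Portnoy (1988) and Barron and Sheu (1991). Critical dimensions in other models are found by Andresen and Spokoiny (2014), He et al. (2021) and Chardon, Pathak and Zhivotovskiy (2026). Expansions uniform over sparse submodels are used in regression, for instance by Barber and Drton (2015) and Kuchibhotla et al. (2023), under sufficient conditions of the union bound type. We know of no earlier necessary and sufficient condition for $D_n\to_p0$.

Several ideas are borrowed. Lemma 3 adapts Maurey's sampling method, as used for restricted isometries by Rudelson and Vershynin (2008), Bourgain (2014) and Haviv and Regev (2017). Counting additive configurations through their generators is familiar from random Cayley graphs (Green, 2005; Konyagin and Shkredov, 2018). Lemma 5 is a form of a dimension bound of Shkredov and Yekhanin (2011). The doubling argument in Section 4 is related to bounds for two-query codes (Dvir and Shpilka, 2007; Bhattacharyya, Gopi and Tal, 2017).

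Section 2 reduces the problem to a cubic form. Section 3 constructs selectors that separate the statistics, and shows that (1.1) is necessary for Legendre polynomials when $s=m$. Sections 4 and 5 treat bounded systems and cosines, and Section 6 has closing comments. One technical proof is deferred to the Appendix.

## 2. Framework and initial results

**2.1. Setting.** From now on, integrals and norms are taken with respect to $f_0$. The system may depend on $n$. Write

$$V_j=n^{1/2}\bar\psi_j,\qquad g_S=\sum_{j\in S}V_j\psi_j,\qquad \gamma_{ijk}=\int\psi_i\psi_j\psi_k,$$

$$\ell=\log m,\qquad L=\log(2s),\qquad R=s^2+s\ell^{3/2}.$$

Except where Legendre polynomials or $M_m$ are mentioned, $|\psi_j|\le M$ for a fixed $M$. Positive constants $c,C$ depend only on $M$. Our quantitative bounds are proved in the range

$$m\to\infty,\qquad 2\le s\le m,\qquad s^2\ell L^4/n\to0. \tag{2.1}$$

Since $s^2\ell\le R^{4/3}$, the last requirement is automatic when $R=O(n^{1/2})$.

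We write 'whp' for 'with probability tending to one'. Proofs are given under $f_0$. Statements holding whp carry over to all contiguous alternatives, including the local alternatives in Lemma 2 of Claeskens and Hjort. For the standard concentration inequalities used below, see Boucheron, Lugosi and Massart (2013).

The cosine system is $\psi_j(x)=\sqrt2\cos(j\pi x)$, with $f_0$ uniform on $(0,1)$. Here $\gamma_{ijk}=2^{-1/2}$ if one index is the sum of the other two, and $\gamma_{ijk}=0$ otherwise. Triples of the first kind are called *additive*.

**2.2. Reduction to a cubic form.**

LEMMA 1. *If $\|g_S\|_\infty\le\frac12n^{1/2}$, then*

$$\Big|Z_S-T_S+\tfrac13n^{-1/2}\int g_S^3\Big|\le n^{-1}\int g_S^4 .$$

PROOF. Put $y=g_S/n^{1/2}$. Then $1+y$ is a density with respect to $f_0$, under which $\psi_j$ has mean $\bar\psi_j$ for $j\in S$. So $Z_S/(2n)$ is the supremum of $\int(1+y)\varphi-\log\int e^\varphi$ over $\varphi$ in the span of these functions. The choice $\varphi=y$, with $\log t\le t-1$, gives a lower bound, and Jensen's inequality gives an upper bound:

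$$\int(y^2+1-e^y)\le Z_S/(2n)\le\int(1+y)\log(1+y).$$

Since $\int y=0$ and $|y|\le\frac12$, both bounds are within $\frac12\int y^4$ of $\int(\frac12y^2-\frac16y^3)$. ■

Uniformly over all subsets, $\|g_S\|_\infty\le M_m\sum_j|V_j|=O_p(M_mm)$ and $\|g_S\|_2^2=O_p(m)$. Hence

$$\max_S\int|g_S|^3=O_p(M_mm^2),\qquad\max_S\int g_S^4=O_p(M_m^2m^3). \tag{2.2}$$

This recovers the sufficiency of (1.1).

**2.3. Tails and moments.** Let $C_0=4(\sqrt6+M)^2$.

LEMMA 2. *For a fixed set $F$ with $|F|\le s$, and $|F|\le x\le n/s$, we have $\Pr\{T_F>C_0x\}\le e^{-x}$.*

PROOF. The unit sphere of $\mathbb R^F$ has a $\frac12$-net of at most $5^{|F|}$ points $a$, and $T_F^{1/2}\le2\max_a\sum a_jV_j$. Each $\sum a_j\psi_j$ has variance one and is bounded by $Ms^{1/2}$. By Bernstein's inequality, $\sum a_jV_j$ exceeds $(6x)^{1/2}+M(s/n)^{1/2}x$ with probability at most $e^{-3x}$. This threshold is at most $(\sqrt6+M)x^{1/2}$, and a union bound completes the proof. ■

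Under (2.1), taking $x=2\ell$ shows that whp

$$\max_{j\le m}V_j^2\le2C_0\ell. \tag{2.3}$$

Lemma 1 then applies to every $S$ with $|S|\le s$.

A sum of $s$ basis functions can have fourth moment of order $s^3$. The next lemma, proved in the Appendix, improves this when all the corresponding $|V_j|$ are large.

LEMMA 3. *Under (2.1), whp the following holds for all $\lambda\in\{1,2,4,\ldots\}$. If $F$ has at most $s$ elements, all with $|V_j|>\lambda$, and if $|a_j|\le1$, then*

$$\Big\|\sum_{j\in F}a_j\psi_j\Big\|_4^4\le C\big(s^3e^{-c\lambda^2}+s^2\ell L^2/\lambda^2\big).$$

Put $C_1=6+2\log M$. Let $\lambda_0$ be the least power of two with $\lambda_0^2\ge2C_0(C_1+1)L^2$, so that $L\le\lambda_0\le CL$. Call an index $j$ *large* if $|V_j|>\lambda_0$. Given $S$, let $H$ be its set of large indexes and write $g_S=p+g_H$.

Cut $g_S$ into the part with $|V_j|\le1$ and the parts $g^{(\lambda)}$ with $\lambda<|V_j|\le2\lambda$. The first part has $r$th absolute moment at most $(Ms)^{r-2}s$ for $r\ge2$. For the others, Lemma 3 and the inequality $\|g\|_3^3\le\|g\|_2\|g\|_4^2$ give

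$$\|g^{(\lambda)}\|_4^4\le C(\lambda^4e^{-c\lambda^2}s^3+\lambda^2s^2\ell L^2),\qquad \|g^{(\lambda)}\|_3^3\le C(\lambda^3e^{-c\lambda^2/2}s^2+\lambda^2s^{3/2}\ell^{1/2}L).$$

Sum these by Minkowski's inequality, using (2.3). Then whp, for all $|S|\le s$,

$$\|g_S\|_4^4\le C(s^3+s^2\ell^2L^2),\qquad\|g_H\|_4^2\le Cs\ell L, \tag{2.4}$$

$$\|p\|_3^3\le C(s^2+s^{3/2}\ell^{1/2}L^3)\le CR. \tag{2.5}$$

The bound for $g_H$ uses that $s^3e^{-cL^2}$ is bounded for each $c>0$. The last step uses $s^{3/2}\ell^{1/2}L^3\le C(s^2)^{2/3}(s\ell^{3/2})^{1/3}$.

By (2.1), the first bound in (2.4) is $o(n^{1/2}R)$. Lemma 1 therefore gives, whp,

$$n^{1/2}D_n=\tfrac13\max_{|S|\le s}\Big|\int g_S^3\Big|+o(R). \tag{2.6}$$

**2.4. Large coefficients need free choices.** A *rule* assigns to each set $G$ of at most $s$ indexes a non-random set $N(G)$ of at most $\exp(C_1L^2)$ indexes, with $N(\emptyset)=\emptyset$. Say that $F$ is *generated by $d$ elements* if it can be listed so that all but at most $d$ of its members lie in $N(G)$, where $G$ is the set of members listed earlier. Define weights

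$$u_j=V_j^2/(8C_0\ell),\qquad u(F)=\sum_{j\in F}u_j .$$

By (2.3), whp all weights are at most one.

LEMMA 4. *Fix a rule and assume (2.1). Whp, for every $d$, each set $F$ of at most $s$ large indexes that is generated by $d$ elements has $u(F)\le d$.*

PROOF. We may assume $1\le d\le t=|F|$. There are at most $2^tm^d\exp(C_1L^2t)$ possible lists. Apply Lemma 2 to each, with $x=4d\ell+(C_1+1)L^2t$, which is at most $n/s$ for large $n$. The failure probability, summed over lists and over $d,t\le s$, is at most $1/m$. Otherwise

$$T_F\le4C_0d\ell+C_0(C_1+1)L^2t .$$

If all members of $F$ are large, the last term is at most $T_F/2$. ■

## 3. Selectors that separate the two statistics

**3.1. Selection by sign.** Looking at the signs of the coefficients is enough to break the equivalence once (1.1) fails.

PROPOSITION 1. *Let $m\to\infty$.*

*(i) For cosines with $m=o(n^{1/2})$, the set $S=\{j\le m:V_j<0\}$ satisfies*

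$$Z_S-T_S=\{1+o_p(1)\}\frac{m^2}{8\pi^{3/2}n^{1/2}}.$$

*(ii) For normalised Legendre polynomials, $D_n(m,m)\to_p0$ if and only if (1.1) holds, that is, $m=o(n^{1/5})$.*

PROOF. (i) With $V_j^-=\max(-V_j,0)$,

$$-\int g_S^3=\frac3{\sqrt2}\sum_{i+j\le m}V_i^-V_j^-V_{i+j}^- .$$

Any six distinct $V_j$ are asymptotically independent standard normals. This holds uniformly in the indexes, since the Lindeberg theorem applies along every sequence of them. Moments of each order are uniformly bounded, by Hoeffding's inequality.

The sum therefore has mean $\{\frac12(2\pi)^{-3/2}+o(1)\}m^2$. Its variance is $o(m^4)$, because only $O(m^3)$ pairs of terms involve a repeated index. Now use Lemma 1 and (2.2).

(ii) Here $M_m=(2m+1)^{1/2}$, and sufficiency was shown above. Since $D_n(m,m)$ increases with $m$, for necessity it is enough to treat $m$ of exact order $n^{1/5}$.

Put $\sigma=(i+j+k)/2$ and $A_r=\binom{2r}r4^{-r}$, which is of order $(r+1)^{-1/2}$. When $\sigma$ is an integer not less than $\max(i,j,k)$, the formula of Adams (1878) reads

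$$\gamma_{ijk}=\frac{\{(2i+1)(2j+1)(2k+1)\}^{1/2}}{2\sigma+1}\,\frac{A_{\sigma-i}A_{\sigma-j}A_{\sigma-k}}{A_\sigma}.$$

Thus $\gamma_{ijk}\ge cm^{-1/2}$ for all even $i,j,k$ in $[m/2,m]$. Let $S$ consist of the even $j$ in this interval with $V_j>1$. Since $M_m=o(n^{1/2})$, the $V_j$ are asymptotically pairwise independent standard normals, so $|S|\ge cm$ whp. Then $\int g_S^3\ge cm^{5/2}$, and Lemma 1 with (2.2) keeps $|Z_S-T_S|$ away from zero. ■

REMARK. The gap in (i) can ruin the level of a test. Let $V_j'$ be $V_j$ with the summand from $X_i$ omitted. This omission changes $T_S=\sum_j(V_j^-)^2$ by $2n^{-1/2}\sum_j(V_j')^-\psi_j(X_i)+O(m/n)$. The Efron–Stein inequality then gives $\mathrm{Var}\,T_S=O(m)$. So for $n^{1/3}\ll m\ll n^{1/2}$, referring $Z_S$ to the exact critical value of $T_S$, at any fixed level, rejects a true hypothesis with probability tending to one. ■

**3.2. Selection from a long horizon.**

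PROPOSITION 2. *Assume (2.1). For cosines, $n^{1/2}D_n\ge cR$ whp. For suitable systems bounded by $\sqrt2$, depending on $n$, $n^{1/2}D_n\ge c(R+s^{3/2}\ell)$ whp.*

PROOF. We may argue along subsequences. If $s\ge\ell^2$, the term $s^2$ dominates and $s\to\infty$. Proposition 1(i), applied to the first $s$ cosines, then gives both claims. Assume therefore $s\le\ell^2$.

Take at least $m/5$ disjoint blocks, each of one or two indexes. Call a block good if $V_j\ge\ell^{1/2}/8$ throughout it. We first show that whp at least $s$ blocks are good, by the usual mixture argument (Ingster and Suslina, 2003).

Split the blocks into $2s$ groups, each with at least $m^{1/2}$ members. Put $\varepsilon=\frac14(\ell/n)^{1/2}$, and let $Q_B$ be the law of a sample from $f_0(1+\varepsilon\sum_{j\in B}\psi_j)$. By orthogonality, the chi-squared divergence of the average of the $Q_B$ in a group from the null law is at most

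$$m^{-1/2}(1+2\varepsilon^2)^n\le m^{-3/8}.$$

Under $Q_B$, each $V_j$ with $j\in B$ has mean $\ell^{1/2}/4$ and variance at most $M^2$, so $B$ is good whp. Hence under $f_0$ each group contains a good block with probability $1-o(1)$, uniformly. By Markov's inequality, whp at least half the groups do.

For cosines, use the blocks $\{j,2j\}$ with $j\le m/2$ odd, and let $S$ be a union of $\lfloor s/2\rfloor$ good ones. All terms of $\int g_S^3$ are non-negative, and each block contributes at least $c\ell^{3/2}$. By (2.6), $n^{1/2}D_n\ge cR$ when $s\le\ell^{3/2}$. For larger $s$, use Proposition 1(i) again.

The cosines also prove the second claim when $s\le\ell$. For $\ell\le s\le\ell^2$, let $k$ be the largest odd integer not exceeding $s/2$, and let $\rho_j$ be the Rademacher functions on $(0,1)$. Define

$$\psi_j=\rho_j\quad(j\le k),\qquad\psi_j=\sqrt2\,\rho_j\,I\{\rho_1+\cdots+\rho_k>0\}\quad(j>k).$$

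This system is orthonormal with mean zero. Up to permutation, its only non-zero third moments are

$$\gamma_{ijj}=k^{-1}\int|\rho_1+\cdots+\rho_k|\ge ck^{-1/2},\qquad i\le k<j.$$

Let $S$ consist of the $i\le k$ with $V_i>1$, of which there are at least $ck$ whp, and of $k$ good singletons $j>k$. Then $\int g_S^3\ge cs^{3/2}\ell$. Since $R\le2s^{3/2}\ell$ in this range, (2.6) completes the proof. ■

## 4. Behaviour for bounded systems

The lower bound just found is nearly the worst that can occur.

THEOREM 1. *Under (2.1), for any system bounded by $M$, whp*

$$n^{1/2}D_n\le C\{s^2+(s^{3/2}\ell+s\ell^{3/2})(\log\ell)^2\}.$$

PROOF. It suffices to prove this with $L^2$ in place of $(\log\ell)^2$. Indeed, $L\le C\log\ell$ if $s\le\ell^3$, and otherwise the bound with $L^2$ is $O(s^2)$.

We use (2.6) and expand $(p+g_H)^3$. By (2.4),

$$\int|p|g_H^2\le\|p\|_2\|g_H\|_4^2\le Cs^{3/2}\ell L^2 .$$

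Also $2p^2|g_H|\le|p|^3+|p|g_H^2$. In view of (2.5), it remains to prove

$$\sum_{i,j,k\in H}|\gamma_{ijk}|(u_iu_ju_k)^{1/2}\le CsL^2. \tag{4.1}$$

Call a triple *linked* if $|\gamma_{ijk}|\ge s^{-2}$, with repeated indexes allowed. The other triples contribute at most $s$. Let $N(G)$ consist of the $k$ linked with some $i,j\in G$. Bessel's inequality gives $\sum_k\gamma_{ijk}^2\le M^2$, so $|N(G)|\le M^2s^6$ and Lemma 4 applies.

In particular, for fixed $i,j\in H$, the $k\in H$ linked with them have total weight at most 2. By Cauchy–Schwarz, the sum of $|\gamma_{ijk}|u_k^{1/2}$ over these $k$ is at most $\sqrt2M$.

By symmetry, we may restrict (4.1) to triples with $u_j,u_k\le u_i$. For each $i$, view the linked pairs $\{j,k\}$ of this kind as edges on $H$, possibly loops. Choose a maximal family $E_i$ of disjoint edges, and put $r(i)=|E_i|$. Every edge meets one of the at most $2r(i)$ vertices covered by $E_i$. The linked triples therefore contribute at most $C\sum_iu_ir(i)$.

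Fix an integer $1\le\nu\le s$ and let $F=\{i\in H:r(i)\ge\nu\}$. Start with the empty graph on $H$. As long as some $i\in F$ has at least $\nu/2$ edges of $E_i$ joining different components, add $E_i$ to the graph and mark $i$. Each such edge has an endpoint whose component at least doubles in size, and these endpoints are distinct. This can happen at most $\log_2s$ times to a given vertex. So at most $2s\log_2s/\nu$ indexes are marked.

When the process stops, every $i\in F$ has more than $\nu/2$ edges lying inside components. Draw $\lceil2sL/\nu\rceil$ vertices independently and uniformly from $H$. For a given $i$, they miss all these edges with probability at most $e^{-L}=1/(2s)$. Hence some sample meets such an edge for every $i\in F$.

The marked indexes and this sample generate the sampled components, one edge at a time. They then generate each $i\in F$, from the endpoints of one of its edges. Lemma 4 gives $u(F)\le CsL/\nu$. Summing over $\nu$ yields $\sum_iu_ir(i)\le CsL^2$, which proves (4.1). ■

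Thus for every bounded system, any $s=o(n^{1/4})$ terms may be selected when $\log m\le n^{1/8}/(\log n)^2$. By Proposition 2, the exponent $1/8$ cannot be raised for the class of all such systems.

## 5. The exact condition for cosines

For cosines, both the middle term and the iterated logarithm disappear.

THEOREM 2. *Consider the cosine system, with $m\to\infty$ and $2\le s\le m$, under $f_0$ or contiguous alternatives. Then $D_n\to_p0$ if and only if*

$$s^2+s(\log m)^{3/2}=o(n^{1/2}).$$

*Moreover, under (2.1), whp $cR\le n^{1/2}D_n\le CR$, with absolute constants.*

We prepare the proof with two counting lemmas. In this section $N(G)$ consists of the indexes that are signed sums of at most $5L$ members of $G$, with repetition allowed. There are at most $(2s+1)^{5L}\le\exp(6L^2)$ of these. We work on the events of (2.3) and Lemma 4, and fix any $S$ with $|S|\le s$.

Join distinct $j,k\in S$ by an edge with *label* $i\in H$ whenever $i=j+k$ or $i=|j-k|$. In the resulting multigraph, a vertex meets at most two edges with a given label. For $U\subset S$, let $r_U(i)$ be the number of edges inside $U$ with label $i$. Then $r_U(i)\le|U|$.

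We twice use the following fact. A multigraph on $w$ vertices with more than $\Delta w$ edges has a non-empty induced subgraph with all degrees above $\Delta$. To find it, keep deleting vertices of degree at most $\Delta$.

**5.1. A first count of additive triples.**

LEMMA 5. *For every non-empty $U\subset S$,*

$$\sum_{i\in H}u_ir_U(i)\le C|U|\log^2(2|U|).$$

PROOF. Put $w=|U|$ and $d=\lfloor\log_2(2w)\rfloor+1$. Suppose $F\subset H$ has $\sum_{i\in F}r_U(i)>4dw$. Then there is a non-empty $U'\subset U$ within which each vertex sees more than $2d$ distinct labels from $F$. From an integer $y$ with $|y|\in U'$, each such label $i$ permits a step to one of $y\pm i$ whose absolute value is again in $U'$.

From one starting point, grow a binary tree of walks of length $d$. At each node choose two steps whose labels differ from each other and from both labels chosen at each ancestor. Since $2^d>2w$, two walks end at the same integer.

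Let $i$ be the label taken by the first walk where the two part. It occurs nowhere else in either walk from that node on. So $i$ is a signed sum of at most $2d-1\le5L$ members of $F\setminus\{i\}$.

Remove $i$ from $F$ and repeat, until the remaining set $F_0$ has $\sum_{i\in F_0}r_U(i)\le4dw$. Reversing the removals shows that $F$ is generated by $|F_0|$ elements. For $F=\{i\in H:r_U(i)\ge\nu\}$, Lemma 4 now gives $u(F)\le4dw/\nu$. Sum over $\nu=1,\ldots,w$. ■

**5.2. Triples of large indexes.** When the vertices also carry weight, the logarithm of $s$ can be replaced by that of the inverse weight. Lemma 5 forces small vertex sets to have many outgoing edges, so a few randomly chosen labels already connect large pieces of the graph.

LEMMA 6. *Let $0<b\le a\le1$. The multigraph with vertices $\{j\in H:u_j\ge b\}$ and labels $\{i\in H:u_i\ge a\}$ has at most $Csa^{-1}\log^2(2/b)$ edges.*

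PROOF. Put $K=8/b$ and $\Delta=C_2a^{-1}\log^2(2K)$, with $C_2$ a sufficiently large constant. Suppose there are more than $\Delta s$ edges. Pass to a non-empty vertex set $U$ within which all degrees exceed $\Delta$, and let $F$ be the set of labels occurring there.

By Lemma 5, a non-empty $U'\subset U$ with $|U'|\le K$ spans at most $\Delta|U'|/4$ edges. So at least $\Delta|U'|/2$ edges lead from $U'$ to $U\setminus U'$. These carry at least $\Delta/4$ distinct labels.

Build a graph on $U$ in rounds, starting with no edges. In each round, select every label in $F$ independently with probability $4/\Delta$, and add all edges with selected labels. Call a component small if it has at most $K$ vertices. In each round, a small component is joined to another component with probability at least $1-e^{-1}>\frac12$. A newly formed small component contains at least two old ones. So the expected number of small components is multiplied by at most $3/4$ per round.

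After $t=\lceil4\log K\rceil$ rounds, this expectation is at most $|U|/K$. There are also at most $|U|/K$ other components. The expected number of selected labels is at most $4t|F|/\Delta\le a|F|/4$. For some outcome, therefore, the components and selected labels together number at most $(b|U|+a|F|)/4$.

The selected labels and one vertex from each component generate $U$, and then $F$. Lemma 4 gives

$$u(U\cup F)\le(b|U|+a|F|)/4 .$$

This contradicts $u(U\cup F)\ge\max(b|U|,a|F|)>0$. ■

**5.3. Proof of Theorem 2.** Assume first (2.1). The lower bound is in Proposition 2. For the upper bound, use (2.6) and write $\int g_S^3$ as $2^{-1/2}\sum V_iV_jV_k$, summed over ordered additive triples in $S$.

Triples with no large index contribute $\int p^3$, which is $O(R)$ by (2.5). At most $3s$ triples have a repeated index, and their absolute contributions total $O(s\ell^{3/2})$ by (2.3).

Next take triples of distinct indexes of which some, but not all, are large. If $|V_i|$ is the greatest of the three values, then $|V_iV_jV_k|\le\lambda_0V_i^2$. By Lemma 5, these triples contribute at most

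$$Cs\ell L^3\le C(s^2)^{1/3}(s\ell^{3/2})^{2/3}\le CR .$$

Finally take triples of distinct large indexes. Group them by greatest weight in $[a,2a)$ and least weight in $[b,2b)$, where $b\le a\le1$ are powers of two. Each has $(u_iu_ju_k)^{1/2}\le Cab^{1/2}$, and Lemma 6 bounds their number. For each $b$ there are at most $C\log(2/b)$ values of $a$. The total contribution is at most

$$Cs\ell^{3/2}\sum_bb^{1/2}\log^3(2/b)\le Cs\ell^{3/2}.$$

This proves the upper bound. Since (1.2) implies (2.1), it also proves sufficiency.

For necessity, suppose $R\ge2\varepsilon n^{1/2}$ along a subsequence. If $s^2\ge\varepsilon n^{1/2}$, lower both $s$ and $m$ to $\lceil\varepsilon^{1/2}n^{1/4}\rceil$. Otherwise keep $s$, and lower $m$ to the least integer with $s(\log m)^{3/2}\ge\varepsilon n^{1/2}$. This integer has $\log m\ge\varepsilon^{1/3}n^{1/6}$, so it exceeds $s$ for large $n$.

Neither change increases $D_n$. The new $R$ has exact order $n^{1/2}$, so (2.1) holds, and the lower bound keeps $D_n$ away from zero whp. ■

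## 6. Concluding comments

**6.1. Particular selectors.** For any penalty, the maxima of $Z_S-\mathrm{pen}(S)$ and $T_S-\mathrm{pen}(S)$ over $|S|\le s$ differ by at most $D_n$. The upper bounds thus cover the maximised AIC and BIC scores. They also cover the BIG statistic of Claeskens and Hjort with a growing horizon. The necessity statements concern validity for all selectors. A particular rule, or a set fixed in advance, may tolerate faster growth.

**6.2. What remains open.** We have not determined whether the factor $(\log\log m)^2$ in Theorem 1 is needed. For Legendre polynomials only the case $s=m$ is settled, and composite null hypotheses are not treated.

## Appendix

*Proof of Lemma 3.* By (2.3) we may assume $\lambda^2\le2C_0\ell$. Let $\tau$ run over the values $2^is^{1/2}\le Ms$ with $i\ge1$. There are at most $CL$ of these. Put

$$t=\lceil128M^2s^2L/\tau^2\rceil,\qquad c_0=1/(4C_0),\qquad W=se^{-c_0\lambda^2}+t\ell/\lambda^2 .$$

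Let $\mathcal H_\tau$ be the non-random family of functions

$$h=\mathrm{sgn}(\widetilde g)\,I\{|\widetilde g|>3\tau/4\},\qquad \widetilde g=(s/t)(\phi_1+\cdots+\phi_t),$$

where each $\phi_r$ lies in $\{0,\pm\psi_1,\ldots,\pm\psi_m\}$. It has at most $m^{2t}$ members. Write $h_j=\int h\psi_j$.

We first show that whp, for all $\lambda$, $\tau$, $h\in\mathcal H_\tau$ and all $F$ as in the lemma,

$$\sum_{j\in F}|h_j|\le C\|h\|_2W^{1/2}. \tag{A.1}$$

Let $\Gamma$ index the $\lceil se^{c_0\lambda^2}\rceil$ greatest values of $|h_j|$, or all of them if $m$ is smaller. By Bessel's inequality, $F\setminus\Gamma$ contributes at most $\|h\|_2(se^{-c_0\lambda^2})^{1/2}$. The set $F\cap\Gamma$ contributes at most $\|h\|_2|F\cap\Gamma|^{1/2}$. So it suffices to show $|F\cap\Gamma|\le CW$.

Put $q=\lceil8C_0W\rceil$. There is nothing to prove if $\lambda^2<C_0$ or $q>s$. Otherwise apply Lemma 2 with $x=q\lambda^2/C_0$. The probability that $\Gamma$ contains $q$ indexes with $|V_j|>\lambda$ is at most

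$$(e|\Gamma|/q)^qe^{-q\lambda^2/C_0}\le e^{-q\lambda^2/(2C_0)}\le m^{-4t},$$

since $e|\Gamma|/q\le e^{2c_0\lambda^2}$. A union bound over $\mathcal H_\tau$ and the $O(\ell^2)$ pairs $(\lambda,\tau)$ proves (A.1).

Now let $g=\sum_{j\in F}a_j\psi_j$, and let $\mu(\tau)$ be the $f_0$-measure of $\{|g|>\tau\}$. Draw the $\phi_r$ independently, equal to $\mathrm{sgn}(a_j)\psi_j$ with probability $|a_j|/s$ and to zero otherwise. Then $\widetilde g$ has mean $g$. At each point, Hoeffding's inequality bounds the probability of $|\widetilde g-g|>\tau/4$ by

$$2\exp\{-t\tau^2/(32M^2s^2)\}\le s^{-4}.$$

Hence some $\widetilde g$ is within $\tau/4$ of $g$ outside a set of measure at most $s^{-4}$.

Off that set, the corresponding $h$ satisfies $gh\ge0$. It also satisfies $gh>\tau$ where $|g|>\tau$, and $h=0$ where $|g|\le\tau/2$. Since $|g|\le Ms$,

$$\int gh\ge\tau\mu(\tau)-2Ms^{-3},\qquad\|h\|_2^2\le\mu(\tau/2)+s^{-4}.$$

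Combine these with (A.1), multiply by $\tau^3$, and use $xy\le x^2/32+8y^2$. With $J(\tau)=\tau^4\mu(\tau)$, the result is

$$J(\tau)\le\tfrac12J(\tau/2)+C\tau^2W+C .$$

Sum over $\tau$, noting that $J(s^{1/2})\le s^2$ and $\tau^2t\le Cs^2L$. This gives

$$\int g^4\le s^2+16\sum_{i\ge0}J(2^is^{1/2})\le C\big(s^2+s^3e^{-c_0\lambda^2}+s^2\ell L^2/\lambda^2\big).$$

The first term is absorbed by the last, because $\lambda^2\le2C_0\ell$. ■

## References

Adams, J.C. (1878). On the expression of the product of any two Legendre's coefficients by means of a series of Legendre's coefficients. *Proceedings of the Royal Society of London* **27**, 63–71.

Andresen, A. and Spokoiny, V. (2014). Critical dimension in profile semiparametric estimation. *Electronic Journal of Statistics* **8**, 3077–3125.

Barber, R.F. and Drton, M. (2015). High-dimensional Ising model selection with Bayesian information criteria. *Electronic Journal of Statistics* **9**, 567–607.

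Barron, A.R. and Sheu, C. (1991). Approximation of density functions by sequences of exponential families. *Annals of Statistics* **19**, 1347–1369.

Bhattacharyya, A., Gopi, S. and Tal, A. (2017). Lower bounds for 2-query LCCs over large alphabet. *Proceedings of APPROX/RANDOM 2017*.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Bourgain, J. (2014). An improved estimate in the restricted isometry problem. *Lecture Notes in Mathematics* **2116**, 65–70.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Claeskens, G. and Hjort, N.L. (2004). Goodness of fit via nonparametric likelihood ratios. *Scandinavian Journal of Statistics* **31**, 487–513.

Dvir, Z. and Shpilka, A. (2007). Locally decodable codes with two queries and polynomial identity testing for depth 3 circuits. *SIAM Journal on Computing* **36**, 1404–1434.

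Green, B. (2005). Counting sets with small sumset, and the clique number of random Cayley graphs. *Combinatorica* **25**, 307–326.

Haviv, I. and Regev, O. (2017). The restricted isometry property of subsampled Fourier matrices. *Lecture Notes in Mathematics* **2169**, 163–179.

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika* **108**, 741–748.

Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Konyagin, S.V. and Shkredov, I.D. (2018). On subgraphs of random Cayley sum graphs. *European Journal of Combinatorics* **70**, 61–74.

Kuchibhotla, A.K., Brown, L.D., Buja, A., George, E.I. and Zhao, L. (2023). Uniform-in-submodel bounds for linear regression in a model-free framework. *Econometric Theory* **39**, 1202–1248.

Ledwina, T. (1994). Data-driven version of Neyman's smooth test of fit. *Journal of the American Statistical Association* **89**, 1000–1005.

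Neyman, J. (1937). 'Smooth' test for goodness of fit. *Skandinavisk Aktuarietidskrift* **20**, 149–199.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics* **16**, 356–366.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics* **61**, 1025–1045.

Shkredov, I.D. and Yekhanin, S. (2011). Sets with large additive energy and symmetric sets. *Journal of Combinatorial Theory, Series A* **118**, 1086–1093.
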